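\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathrm{P}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\CLT}{\mathrm{CLT}}
\newcommand{\HS}{\mathrm{HS}}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Var}{Var}

\title{Sharp limit theorems for mean spectra of metric measure Laplacians}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the mean Laplace spectrum of a sample of metric measure spaces as a function of the scale $\rho$. Mordant and Munk proved a functional central limit theorem for spaces with a fixed number of points, bounded mass and bounded diameter. We remove these three restrictions and give a necessary and sufficient condition for convergence of the whole spectrum in $\ell^p$, $1\le p<\infty$, uniformly in $\rho$. We also treat the normalised $\rho$-Laplacian of arbitrary compact spaces, whose eigenvalues can oscillate in $\rho$. A monotonicity formula controls these oscillations and leads to optimal conditions on the size of the random space. Concentration bounds that do not depend on the number of points and bootstrap consistency follow.
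\end{abstract}

\section{Introduction}

Shapes, molecules and networks are often recorded as sets of points with mutual distances and weights. Such an object is naturally modelled as a metric measure space $(X,d,\mu)$, or mm-space for short \cite{Memoli}. Since the Gromov--Wasserstein distance between mm-spaces is hard to compute, statistical comparisons usually rely on isomorphism invariants, such as the distribution of distances \cite{Memoli} or the distance-to-measure signature \cite{Brecheteau}. The objects in a sample rarely have the same number of points, and many of them are better thought of as continua.

Mordant and Munk \cite{MM} proposed a spectral signature, motivated by the $\rho$-Laplacian of Burago, Ivanov and Kurylev \cite{BIK}. To a finite mm-space they attach, at each scale $\rho$, the Laplace spectrum of an auxiliary weighted graph. Their main theorem \cite[Section~5.2]{MM} states that the average of $n$ independent such spectra is asymptotically Gaussian as a process in $\rho$. It requires a fixed number $K$ of points and deterministic bounds on the mass and the diameter. The proof brackets each of the $K$ eigenvalues separately, using their monotonicity in $\rho$. It does not apply to the normalised operator of \cite{BIK}, whose eigenvalues are not monotone.

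We know of no later improvement of that theorem. Related work concerns points sampled from a single space. It includes the $\ell^2$ theory of empirical spectra of Koltchinskii and Gin\'e \cite{KG}, the central limit theorem for eigenvalues on manifolds of Li, Garc\'ia Trillos, Li and Suchan \cite{LGLS}, and the recent bounds of Divol \cite{Divol} at a fixed scale under doubling, Poincar\'e and spectral gap conditions. These results do not address a sample of spaces or the dependence on $\rho$ as a process.

In this paper, we determine how far the limit theorem extends. For the auxiliary graph, we allow a random and possibly infinite number of points and characterise the central limit theorem in $\ell^p$, uniformly over all $\rho\in[0,\infty]$ (Theorem~\ref{thm:graph}). The criterion involves the weights only. For every $p>1$, it holds as soon as the total mass has a fourth moment. For the normalised operator, we allow arbitrary compact spaces (Theorem~\ref{thm:rho}). The relevant quantity is then an effective size $N$, which is at most a covering number. The central limit theorem holds uniformly in the scale and in the index of the eigenvalue if
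\[
\int_0^\infty\sqrt{\Prob(\log N>t^2)}\,\dd t<\infty .
\]
No regularity of the measure and no spectral gap is needed. For every integer-valued law of $N$ that violates this condition, we construct a random space for which the $\sqrt n$ rate fails, already for the Fiedler eigenvalue.

Section~\ref{sec:graph} collects facts on the auxiliary graph. Section~\ref{sec:rho} introduces the $\rho$-Laplacian and proves the monotonicity formula that replaces monotonicity of the eigenvalues. Section~\ref{sec:inf} contains the limit theorems and their use for inference.

\medskip
\textit{Notation.} An mm-space is a complete separable metric space with a Borel measure of full support and total mass $M\in(0,\infty)$. Balls $B_\rho(x)$ are open. We write $\|\cdot\|_p$ for the $\ell^p$ norm, $\|\cdot\|_{\HS}$ for the Hilbert--Schmidt norm, and $\osc_Jf=\sup_Jf-\inf_Jf$. The $\eps_i$ are independent random signs, independent of everything else. Positive constants $c,C$ depend only on the exponents $p,q$. In examples we use that any symmetric assignment of distances in $[1,2]$ to pairs of distinct points defines a metric.

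\section{Graph Laplacian of a discrete space}\label{sec:graph}

Call an mm-space discrete if $\mu=\sum_{j}\mu_j\delta_{x_j}$ has $K\le\infty$ atoms, numbered so that $\mu_1\ge\mu_2\ge\cdots$. The auxiliary graph of \cite{MM} joins $x_i$ and $x_j$ with weight $\mu_i\mu_j$ when $d(x_i,x_j)<\rho$. Its Laplacian acts on the unweighted $\ell^2$ space of the vertices through
\[
\langle L^\rho u,u\rangle=\sum_{i<j}\mu_i\mu_j\ind\{d(x_i,x_j)<\rho\}(u_i-u_j)^2,\qquad \rho\in[0,\infty].
\]
It is nonnegative and has trace at most $M^2$. Let $\lambda(\rho)=(\lambda_k(\rho))_{k\ge1}$ list its eigenvalues in decreasing order, padded with zeros. The degrees at $\rho=\infty$ are
\[
g_k=\mu_k(M-\mu_k),
\]
and we set $g_k=0$ for $k>K$. Since $g_i-g_j=(\mu_i-\mu_j)(M-\mu_i-\mu_j)$, this sequence is nonincreasing. It satisfies $\|g\|_1\le M^2$, and hence $g_k\le M^2/k$.

\begin{lemma}\label{lem:graph}
Each $\lambda_k$ is nondecreasing and left-continuous on $[0,\infty]$, with $\lambda_k(0)=0$. Moreover,
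\[
g_{k+1}\le\lambda_k(\infty)\le2g_k,\qquad g_1\le\lambda_1(\infty),\qquad \|\lambda(\infty)\|_2^2\le M^4/2 .
\]
\end{lemma}

\begin{proof}
For $s<t$, the operator $L^t-L^s$ is nonnegative, and its trace tends to zero as $s\uparrow t$. The first claim follows from the min-max principle. Next, $L^\infty=M\diag(\mu)-\mu\mu^\top$, and
\[
\diag(g)-\mu\mu^\top\le L^\infty\le2\diag(g).
\]
Min-max gives the first pair of inequalities, and $g_1$ is a diagonal entry of $L^\infty$. Finally, $\|\lambda(\infty)\|_2^2\le 2g_1\operatorname{tr}L^\infty\le (M^2/2)M^2$.
\end{proof}

Whatever the weights, a suitable ordering of the edges makes a given eigenvalue jump by an amount comparable to the lower bound in the lemma.

\begin{example}\label{ex:jump}
Consider two increasing sequences of graphs on the atoms, indexed by $l\ge0$, with edge weights $\mu_i\mu_j$. The graph $\Gamma_l$ has the edges $\{i,j\}$ with $\min(i,j)\le l$, and $\Gamma'_l$ has those with $\max(i,j)\le l+1$. Then, for all $l\ge1$,
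\begin{equation}\label{eq:jump}
\max\big\{\lambda_l(\Gamma_l)-\lambda_l(\Gamma_{l-1}),\ \lambda_l(\Gamma'_l)-\lambda_l(\Gamma'_{l-1})\big\}\ge g_{l+1}/3 .
\end{equation}
To see this, we may assume $l<K$. Put $m_l=\mu_1+\dots+\mu_l$. Vectors supported on $\{1,\dots,l\}$ show that $\lambda_l(\Gamma_l)\ge(M-m_l)\mu_l$. Vectors vanishing on $\{1,\dots,l-1\}$ show that $\lambda_l(\Gamma_{l-1})\le m_{l-1}\mu_l$. This settles the case $m_l\le M/3$.

The Laplacian of $\Gamma'_{l-1}$ has rank $l-1$, so $\lambda_l(\Gamma'_{l-1})=0$. Vectors supported on $\{1,\dots,l+1\}$ and orthogonal to $\mu$ give $\lambda_l(\Gamma'_l)\ge m_{l+1}\mu_{l+1}$. This settles the case $m_l>M/3$.
\end{example}

\section{The $\rho$-Laplacian of a general space}\label{sec:rho}

\subsection{Definition and spectrum}

\begin{definition}[\cite{BIK}]
Put $h_\rho(x)=\mu(B_\rho(x))$. The $\rho$-Laplacian of $(X,d,\mu)$ is the operator on $L^2(h_\rho\mu)$ given by
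\[
\Delta^\rho u(x)=\frac1{\rho^2h_\rho(x)}\int_{B_\rho(x)}\big(u(x)-u(y)\big)\,\dd\mu(y).
\]
\end{definition}

Multiplication by $\sqrt{h_\rho}$ conjugates $\Delta^\rho$ to $\rho^{-2}(\mathrm{Id}-A^\rho)$, where $A^\rho$ is the self-adjoint operator on $L^2(\mu)$ with kernel
\[
a_\rho(x,y)=\frac{\ind\{d(x,y)<\rho\}}{\sqrt{h_\rho(x)h_\rho(y)}},\qquad\rho\in(0,\infty].
\]
The arithmetic-geometric mean inequality gives $|\langle A^\rho u,u\rangle|\le\|u\|^2$. Define
\[
V(\rho)=\int_X\frac{\dd\mu(x)}{h_\rho(x)},\qquad W(\rho)=\iint a_\rho^2\,\dd\mu\,\dd\mu .
\]
For uniform weights on a finite set, $V$ is the Caro--Wei sum of the auxiliary graph. In general, $V$ is nonincreasing and $V\ge1$. If $X$ is covered by $m$ balls of radius $\rho/2$, then $V(\rho)\le m$, because $h_\rho\ge\mu(B)$ on each such ball $B$. This bound is familiar from kernel regression \cite[Chapter~5]{GKKW}. In particular, $V$ is finite for compact spaces, and $V\le K$ for spaces with $K$ points.

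For every symmetric Borel set $U\subset X^2$,
\begin{equation}\label{eq:amgm}
\iint_U\frac{\dd\mu(x)\,\dd\mu(y)}{h_\rho(x)h_\rho(y)}\le\iint_U\frac{\dd\mu(x)\,\dd\mu(y)}{h_\rho(x)^2}.
\end{equation}
Taking $U=\{d<\rho\}$ gives $W\le V$. Thus $A^\rho$ is Hilbert--Schmidt when $V(\rho)<\infty$. Let $\sigma_1\ge\sigma_2\ge\dots\ge0$ be its positive eigenvalues and $\sigma_{-1}\le\sigma_{-2}\le\dots\le0$ its negative ones, both lists being padded with zeros. The sequence $\sigma(\rho)=(\sigma_k(\rho))_{k\ne0}$ satisfies
\begin{equation}\label{eq:size}
\|\sigma(\rho)\|_2^2\le V(\rho),\qquad|\sigma_k(\rho)|\le\min\big\{1,\sqrt{V(\rho)/|k|}\big\}.
\end{equation}
Apart from the point $\rho^{-2}$, the spectrum of $\Delta^\rho$ consists of the numbers $\rho^{-2}(1-\sigma_k(\rho))$. The Fiedler eigenvalue corresponds to $k=2$.

\subsection{A monotonicity formula}

As $\rho$ grows, the kernel gains new entries while the old ones shrink. The following combination of $V$ and $W$ accounts for both effects.

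\begin{proposition}\label{prop:mono}
Let $\Phi=W+2V$, so that $0\le\Phi\le3V$. If $0<s<t\le\infty$ and $V(s)<\infty$, then
\begin{equation}\label{eq:mono}
\|\sigma(s)-\sigma(t)\|_2^2\le\|A^s-A^t\|_{\HS}^2\le\Phi(s)-\Phi(t).
\end{equation}
Moreover, $\Phi$ and $\sigma$ are left-continuous at $t$.
\end{proposition}

\begin{proof}
The first inequality is the Hoffman--Wielandt inequality, used as in \cite{KG}. For operators of finite rank, apply the matrix inequality on a subspace containing both ranges, of dimension so large that no positive eigenvalue is paired with a negative one. The general case follows by spectral truncation.

On $\{d<s\}$ we have $a_s\ge a_t\ge0$, hence $(a_s-a_t)^2\le a_s^2-a_t^2$. On $U=\{s\le d<t\}$ we have $a_s=0$, hence $(a_s-a_t)^2=a_s^2-a_t^2+2a_t^2$. Elsewhere both kernels vanish. Therefore
\[
\|A^s-A^t\|_{\HS}^2\le W(s)-W(t)+2\iint_Ua_t^2\,\dd\mu\,\dd\mu .
\]
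By \eqref{eq:amgm},
\[
\iint_Ua_t^2\,\dd\mu\,\dd\mu\le\int\frac{h_t-h_s}{h_t^2}\,\dd\mu\le\int\Big(\frac1{h_s}-\frac1{h_t}\Big)\dd\mu=V(s)-V(t),
\]
which proves \eqref{eq:mono}.

As $\rho\uparrow t$, we have $h_\rho\to h_t$ and $a_\rho\to a_t$ pointwise. For $\rho\ge s$, the integrands of $V$ and $W$ are dominated by the integrable functions $1/h_s(x)$ and $1/(h_s(x)h_s(y))$. So $\Phi$ is left-continuous, and by \eqref{eq:mono} so is $\sigma$.
\end{proof}

\subsection{Oscillation of the Fiedler eigenvalue}

By \eqref{eq:mono}, the squared increments of the spectrum along any partition of $[r,\infty]$ add up to at most $3V(r)$. The next example shows that a single eigenvalue can attain this order, with any prescribed pattern of oscillation.

\begin{example}\label{ex:osc}
Let $K\ge36m$ and $\xi\in\{0,1\}^m$. Take $K$ points with uniform weights. Form $m$ blocks, each made of two groups of nine points. The remaining points, at least $K/2$ of them, form a clique $\mathcal C$ with a marked vertex $o$. A block is in one of three states:
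\begin{itemize}
\item \emph{idle}: its points are joined to $o$ only;
\item \emph{active}: in addition, each of its two groups is a clique;
\item \emph{absorbed}: in addition to that, its points are joined to all of $\mathcal C$.
\end{itemize}
In the graph $G_l$, $1\le l\le m$, the blocks before the $l$-th are absorbed and those after it are idle. Block $l$ is active if $\xi_l=1$ and absorbed otherwise. These graphs increase with $l$. Give a pair the distance $1+(l-1)/m$ if it first appears as an edge in $G_l$, and the distance $2$ if it never appears. Then $V(1)=K$, and the auxiliary graph is $G_l$ for
\[
\rho\in J_{m,l}:=\big(1+(l-1)/m,\ 1+l/m\big].
\]
The operator $A^\rho$ is similar to the Markov matrix $Q(x,y)=\ind\{y\in B_\rho(x)\}/|B_\rho(x)|$.

If $\xi_l=1$, the difference of the indicators of the two active groups is an eigenvector of $Q$ with eigenvalue $9/10$. Since $1$ is also an eigenvalue, $\sigma_2(\rho)\ge9/10$.

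If $\xi_l=0$, then $Q(x,\mathcal C)\ge1/2$ for every $x$, and $Q(y,z)\ge1/K$ for $y,z\in\mathcal C$. Hence $Q^2(x,z)\ge1/(2K)$ for all $x$ and all $z\in\mathcal C$. The rows of $Q^2$ thus share a mass of at least $1/4$, and $\osc(Q^2u)\le\frac34\osc u$ for every $u$. It follows that $\sigma_2(\rho)\le\sqrt3/2$.

In summary, for $\rho\in J_{m,l}$ the eigenvalue $\sigma_2(\rho)$ depends on $\xi$ only through $\xi_l$, and its two possible values differ by more than $1/30$.
\end{example}

\section{Statistical inference for mean spectra}\label{sec:inf}

\subsection{Sampling model and estimators}

We observe $n$ independent copies of a random mm-space. The underlying $\sigma$-field is generated by $M$ and by the law of the distance matrix of an infinite i.i.d.\ sample from $\mu/M$, as in \cite{GPW}. This includes the model of \cite{MM}, a random distance matrix with a random weight vector. Masses of balls and of atoms are, up to the factor $M$, limiting frequencies in the infinite matrix. Hence $g$, $\lambda(\rho)$, $V(\rho)$ and the traces of $(A^\rho)^j$, $j\ge2$, are measurable. The sequence of traces is a continuous injective function of $\sigma(\rho)\in\ell^2$, so $\sigma(\rho)$ is measurable by the Lusin--Souslin theorem.

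Let $T\subset[0,\infty]$ be an interval. Let $Y=(Y(\rho))_{\rho\in T}$ be a process with countably many real coordinates, each of them left-continuous. The cases of interest are $Y=\lambda$ and $Y=\sigma$. From independent copies $Y_1,\dots,Y_n$ we form
\[
\widehat Y_n=\frac1n\sum_{i=1}^nY_i,\qquad Z_n=\sqrt n\,(\widehat Y_n-\E Y),
\]
with expectations taken coordinatewise, and we write $Z_{n,k}$ for the coordinates of $Z_n$. Let $\ell^\infty(T;\ell^p)$ be the Banach space with norm
\[
\|z\|_{T,p}=\sup_{\rho\in T}\|z(\rho)\|_p .
\]
By left-continuity, all suprema below reduce to countable ones.

\begin{definition}
The process $Y$ satisfies $\CLT_p$ if $Y$ (almost surely) and $\E Y$ belong to $\ell^\infty(T;\ell^p)$, and $Z_n$ converges weakly in that space, in the sense of \cite{VW}, to a tight centred Gaussian element.
\end{definition}

The coordinates of $Y$ then have finite variance, and the limit has the covariance of $Y$.

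\subsection{Asymptotic distribution}

\begin{theorem}[Auxiliary graph]\label{thm:graph}
Consider any random discrete mm-space, and let $T=[0,\infty]$.
\begin{enumerate}
\item[(i)] For $1\le p<\infty$, the spectrum $\lambda$ satisfies $\CLT_p$ if and only if
\begin{equation}\label{eq:gp}
\sum_{k\ge1}(\E g_k^2)^{p/2}<\infty\qquad\text{and}\qquad\lim_{t\to\infty}t^2\,\Prob(\|g\|_p>t)=0 .
\end{equation}
\item[(ii)] The spectrum $\lambda$ satisfies $\CLT_\infty$ if
\begin{equation}\label{eq:ginf}
\E g_1^2<\infty\qquad\text{and}\qquad\lim_{k\to\infty}(\log k)\,\E g_k^2=0 .
\end{equation}
Conversely, any random weights violating \eqref{eq:ginf} can be equipped with random distances in $[1,2]$ for which $\CLT_\infty$ fails.
\end{enumerate}
In particular, $\E M^4<\infty$ implies $\CLT_p$ for every $1<p\le\infty$.
\end{theorem}

\begin{theorem}[$\rho$-Laplacian]\label{thm:rho}
Consider any random mm-space and an interval $T\subset(0,\infty]$, and put $N=\sup_{\rho\in T}V(\rho)$.
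\begin{enumerate}
\item[(i)] For $2\le p<\infty$, the spectrum $\sigma$ satisfies $\CLT_p$ if
\begin{equation}\label{eq:Np}
\sum_{k\ge1}\Prob(N\ge k)^{p/2}<\infty .
\end{equation}
\item[(ii)] The spectrum $\sigma$ satisfies $\CLT_\infty$ if
\begin{equation}\label{eq:Ninf}
\mathcal J(N):=\int_0^\infty\sqrt{\Prob(\log N>t^2)}\,\dd t<\infty .
\end{equation}
\item[(iii)] Let $K$ be a random positive integer whose law violates \eqref{eq:Np}, respectively \eqref{eq:Ninf}, and let $T=[1,2]$. There is a random space with $K$ points, uniform weights and $N=K$ for which $\CLT_p$, respectively $\CLT_\infty$, fails. In the second case, $\sup_{\rho\in T}|Z_{n,2}(\rho)|\to\infty$ in probability.
\end{enumerate}
\end{theorem}

\begin{remark}[Scope]
The theorem of \cite{MM} is the case of Theorem~\ref{thm:graph} with fixed $K$, bounded mass and bounded diameter. For fixed finite $K$, the exact condition is $\E g_1^2<\infty$. For $p\le2$, the second condition in \eqref{eq:gp} follows from the first by Minkowski's inequality. Condition \eqref{eq:gp} is necessary for each individual law. Conditions \eqref{eq:ginf}--\eqref{eq:Ninf} are optimal in the stated worst-case sense, and particular laws may satisfy the limit theorem without them.
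\end{remark}

\begin{remark}[Eigenvalues of $\Delta^\rho$]
For compact spaces one takes $T=[r,\infty)$ with $r>0$. Then $N$ is at most the $r/2$-covering number, whatever the measure. Multiplication by $\rho^{-2}$ is bounded on $T$, so Theorem~\ref{thm:rho} also gives the limit law of the empirical means of the eigenvalues $\rho^{-2}(1-\sigma_k(\rho))$. For finite spaces one may take $T=(0,\infty]$, and then $N=K$.
\end{remark}

\subsection{Proofs of the limit theorems}

We begin with three probabilistic statements, obtained by classical methods. Lemma~\ref{lem:control} uses conditional chaining in the manner of Jain and Marcus \cite{JM}. At a single scale, the conditions in Proposition~\ref{prop:blocks} are those of Pisier and Zinn \cite{PZ}; see also Ledoux \cite{Ledoux} for $\ell^p$ sums of Banach spaces. The limit theorem for one bounded monotone process is in \cite[Section~2.11]{VW}. Logarithmic variance conditions such as \eqref{eq:ginf} are familiar from the limit theorem in $c_0$; see \cite{AGOZ}. For symmetrisation and the inequalities of Khintchine, L\'evy and Sudakov--Fernique we refer to \cite{LT}.

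We repeatedly use the standard approximation principle. Suppose that $Z_n^{(m)}$ has a tight centred Gaussian weak limit for each $m$, and that
\[
\lim_{m\to\infty}\limsup_{n\to\infty}\Prob\big(\|Z_n-Z_n^{(m)}\|_{T,p}>\eta\big)=0\qquad\text{for all }\eta>0 .
\]
Then $Z_n$ has such a limit too. Indeed, the Gaussian laws form a Cauchy sequence in the bounded Lipschitz metric, and $Z_n$ converges to their limit.

For $2\le p\le q<\infty$, say that $Y$ is \emph{$(p,q)$-controlled} by a random variable $v\ge0$ if there is a random nondecreasing function $F:T\to[0,1]$ such that
\[
\|Y(t)\|_p\le v,\qquad\|Y(t)-Y(s)\|_p\le v\,|F(t)-F(s)|^{1/q}\qquad(s,t\in T).
\]

\begin{lemma}\label{lem:control}
Let $Y$ be $(p,q)$-controlled by $v$, with $\E v^2<\infty$. Then $Y$ satisfies $\CLT_p$. If $v_1,\dots,v_n$ are independent copies of $v$, then
\begin{equation}\label{eq:max}
\E\|Z_n\|_{T,p}^r\le C\,\E\Big(\frac1n\sum_{i=1}^nv_i^2\Big)^{r/2},\qquad1\le r\le2q .
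\end{equation}
\end{lemma}

\begin{proof}
Condition on the copies $(Y_i,v_i,F_i)$ and set, with $0/0=0$,
\[
R=\frac1{\sqrt n}\sum_i\eps_iY_i,\qquad S^2=\frac1n\sum_iv_i^2,\qquad\widehat F=\frac{\sum_iv_i^2F_i}{\sum_iv_i^2}.
\]
Since $2\le p\le2q$, the inequalities of Khintchine and Minkowski give
$\E_\eps\|\sum_i\eps_iy_i\|_p^{2q}\le C(\sum_i\|y_i\|_p^2)^q$ for $y_i\in\ell^p$. The $F_i$ are nondecreasing and $x\mapsto x^{2/q}$ is concave, so
\begin{equation}\label{eq:incr}
\E_\eps\|R(t)\|_p^{2q}\le CS^{2q},\qquad\E_\eps\|R(t)-R(s)\|_p^{2q}\le CS^{2q}|\widehat F(t)-\widehat F(s)|^2 .
\end{equation}
We claim that, for every interval $J\subset T$,
\begin{equation}\label{eq:chain}
\E_\eps\sup_{s,t\in J}\|R(t)-R(s)\|_p^{2q}\le CS^{2q}(\osc_J\widehat F)^2 .
\end{equation}
It suffices to treat a finite subset of $J$. Put $\delta=\osc_J\widehat F$. At level $l\ge0$, split the subset into at most $2^l$ cells by dyadic subdivision of the range of $\widehat F$. Pick a point in each nonempty cell and link it to the point of the parent cell. By \eqref{eq:incr}, the largest increment along a link of level $l$ has $L^{2q}$ norm at most
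\[
CS(2^l\delta^24^{-l})^{1/(2q)}=CS\delta^{1/q}2^{-l/(2q)}.
\]
For large $l$, the function $\widehat F$, and hence $R$, is constant on each cell. Summing over $l$ proves \eqref{eq:chain}. Taking $J=T$ and using Jensen's inequality and symmetrisation gives \eqref{eq:max}.

Now fix $\eta>0$. The function $\E[v^2F]$ is bounded and nondecreasing. So $T$ splits into finitely many intervals $J$ on which it oscillates by at most $\eta$, and monotone convergence gives $\E[v^2\osc_JF]\le\eta$. By the law of large numbers in $L^1$,
\[
D_n:=\max_JS^2\osc_J\widehat F=\max_J\frac1n\sum_iv_i^2\osc_JF_i
\]
satisfies $\limsup_n\E D_n\le\eta$. Since $\sum_J\osc_J\widehat F\le1$, the right sides of \eqref{eq:chain} add up to at most $CS^{2q-2}D_n$. Symmetrisation and H\"older's inequality yield
\[
\limsup_n\E\max_J\sup_{s,t\in J}\|Z_n(t)-Z_n(s)\|_p\le C(\E v^2)^{(q-1)/(2q)}\eta^{1/(2q)} .
\]
Thus $Z_n$ is approximated by the step process obtained by freezing it at one point of each $J$. This step process is a normalised i.i.d.\ sum in a finite power of $\ell^p$. That space has type 2, so a second moment implies the central limit theorem \cite{HP}. The approximation principle concludes the proof.
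\end{proof}

\begin{proposition}\label{prop:blocks}
Let $1\le p<\infty$ and $q\ge p\vee2$. Split the coordinates of $Y$ into blocks $B_0,B_1,\dots$, which are singletons if $p<2$. Suppose that $Y|_{B_b}$ is $(p\vee2,q)$-controlled by $v_b$, and put $w=(\sum_bv_b^p)^{1/p}$. If
\[
\sum_b(\E v_b^2)^{p/2}<\infty\qquad\text{and}\qquad t^2\,\Prob(w>t)\to0,
\]
then $Y$ satisfies $\CLT_p$.

Conversely, if a process $Y$ satisfies $\CLT_p$, then for each $\rho$ the vector $y=Y(\rho)$ satisfies $\sum_k(\E y_k^2)^{p/2}<\infty$ and $t^2\,\Prob(\|y\|_p>t)\to0$.
\end{proposition}

\begin{proof}
We have $\|Y\|_{T,p}\le w$ and $\E w<\infty$. By concavity, the union of the blocks $b\le m$ is controlled by $\sum_{b\le m}v_b$, with the $v_b$-weighted average of the functions $F$. Lemma~\ref{lem:control} applies to this union. For $p<2$ it is finite-dimensional, so the choice of norm is immaterial.

It remains to bound the part $Z_n^{>m}$ carried by the other blocks. We use
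\[
\|Z_n^{>m}\|_{T,p}^p\le\sum_{b>m}\|Z_n|_{B_b}\|_{T,p}^p .
\]
If $p\le2$, then \eqref{eq:max} and Jensen's inequality bound the expectation by $C\sum_{b>m}(\E v_b^2)^{p/2}$.

If $p>2$, replace $Y$ by $Y\ind\{w\le\sqrt n\}$. This changes $Z_n$ by $o_{\Prob}(1)$ in norm, because $n\Prob(w>\sqrt n)\to0$ and $\sqrt n\,\E[w;w>\sqrt n]\to0$. For the truncated process, \eqref{eq:max} and Rosenthal's inequality for nonnegative summands bound the expectation by
\[
C\sum_{b>m}(\E v_b^2)^{p/2}+Cn^{1-p/2}\,\E[w^p;w\le\sqrt n].
\]
The last term is at most $Cn^{1-p/2}\int_0^{\sqrt n}t^{p-1}\Prob(w>t)\,\dd t$, which tends to zero. In both cases the approximation principle applies.

For the converse, $y$ satisfies the central limit theorem in $\ell^p$. The tail condition is necessary for this in every separable Banach space \cite[Section~10.1]{LT}. The Gaussian limit $G$ satisfies $c\sum_k(\Var y_k)^{p/2}=\E\|G\|_p^p<\infty$. Together with $\E y\in\ell^p$, this gives the series condition.
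\end{proof}

\begin{lemma}\label{lem:levy}
Let $Y$ be real-valued, nondecreasing and left-continuous on $[0,\infty]$, with $Y(0)=0$ and $w=Y(\infty)$ integrable. For every convex nondecreasing $\psi:[0,\infty)\to[0,\infty)$,
\[
\E\psi\Big(\sup_\rho|Z_n(\rho)|\Big)\le2\,\E\psi\Big(\frac2{\sqrt n}\Big|\sum_{i=1}^n\eps_iw_i\Big|\Big).
\]
\end{lemma}

\begin{proof}
Given the sample, choose independent $U_i\in[0,\infty)$ with $w_i\Prob(U_i<\rho)=Y_i(\rho)$. By symmetrisation and Jensen's inequality, the left side is at most
\[
\E\psi\Big(\frac2{\sqrt n}\sup_\rho\Big|\sum_i\eps_iw_i\ind\{U_i<\rho\}\Big|\Big).
\]
Given the $w_i$ and $U_i$, these sums are partial sums of a fixed rearrangement of the $\eps_iw_i$. L\'evy's inequality gives the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:graph}]
Put $w_k=\lambda_k(\infty)$. The coordinate $\lambda_k$ is controlled by $w_k$ for all exponents, with $F=\lambda_k/w_k$. Part (i) follows from Lemma~\ref{lem:graph} and Proposition~\ref{prop:blocks}, the converse being applied at $\rho=\infty$. The final assertion follows from (i) and (ii), since $g_k\le M^2/k$ and $\|g\|_p\le M^2$.

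\emph{Sufficiency in (ii).} Any finite set of coordinates converges by Lemma~\ref{lem:control}. Fix $\eta>0$ and put
\[
k_j=2^{2^j},\qquad\bar w_j=w_{k_j},\qquad\tau_j=\eta\sqrt n\,2^{-j}.
\]
By \eqref{eq:ginf}, there is $j_0\ge1$ such that $\E\bar w_j^2\le\eta^22^{-j}$ for $j\ge j_0$. It suffices to prove that, for all $n$,
\begin{equation}\label{eq:tail}
\E\sup_{k\ge k_{j_0}}\sup_\rho|Z_{n,k}(\rho)|\le C\eta .
\end{equation}
For $j\ge j_0$ and $k_j\le k<k_{j+1}$, write $Z_{n,k}=Z'_{n,k}+Z''_{n,k}$ according to the decomposition
\[
\lambda_k=\lambda_k\ind\{\bar w_j\le\tau_j\}+\lambda_k\ind\{\bar w_j>\tau_j\}.
\]

The second summand lies between $0$ and $H_j=\bar w_j\ind\{\bar w_j>\tau_j\}$. If $\zeta_j$ denotes the centred and normalised sum of the $n$ copies of $H_j$, then
\[
\sup_\rho|Z''_{n,k}(\rho)|\le|\zeta_j|+2\sqrt n\,\E H_j\le|\zeta_j|+2\eta .
\]
As $\sum_{j\ge j_0}\E\zeta_j^2\le\eta^2$, these terms contribute at most $3\eta$ to \eqref{eq:tail}.

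To the first summand, apply Lemma~\ref{lem:levy} with $\psi(x)=e^{\theta x}$ and $\theta=2^{j-1}/\eta$. Its terminal value $w'$ satisfies $2\theta w'/\sqrt n\le1$. Since $\cosh x\le1+x^2$ on $[-1,1]$,
\[
\E\exp\Big(\theta\sup_\rho|Z'_{n,k}(\rho)|\Big)\le4\big(\E\cosh(2\theta w'/\sqrt n)\big)^n\le4\exp(4\theta^2\E\bar w_j^2)\le4e^{2^j}.
\]
Markov's inequality, a union bound and $k_{j+1}\le e^{2^{j+1}}$ give
\[
\Prob\Big(\sup_{k\ge k_{j_0}}\sup_\rho|Z'_{n,k}(\rho)|>x\eta\Big)\le4\sum_{j\ge1}e^{-2^{j-1}(x-6)} .
\]
Integrating over $x\ge7$ completes the proof of \eqref{eq:tail}.

\emph{Optimality in (ii).} If $\E g_1^2=\infty$, then $\lambda_1(\infty)$ has no second moment and $\CLT_\infty$ fails for every metric. Assume therefore that $\E g_1^2<\infty$.

Fix numbers $1<\alpha_1<\beta_1<\alpha_2<\beta_2<\dots<2$. Independently of the weights and of each other, draw $t_l$ uniformly from $\{\alpha_l,\beta_l\}$ for each $l$, and toss a fair coin to select one of the two graph sequences of Example~\ref{ex:jump}. Give a pair the distance $t_l$ if it first appears at step $l$ of the selected sequence. At $\rho=\beta_l$, the auxiliary graph is the $l$-th graph if $t_l=\alpha_l$, and the $(l-1)$-th otherwise.

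The variables $y_l=\lambda_l(\beta_l)$ are thus independent given the weights and the coin. By \eqref{eq:jump}, the expected conditional variance of $y_l$ is at least $\E g_{l+1}^2/72$. The covariance of $(y_l)$ therefore dominates $\diag(\E g_{l+1}^2/72)$.

Suppose that $\CLT_\infty$ holds. The sequence $(y_l)$ and its mean lie in the closed subspace $c_0$ of $\ell^\infty$. So does the corresponding Gaussian limit $(G_l)$, and dominated convergence gives $\E\sup_{l\ge k}|G_l|\to0$. On the other hand, the Sudakov--Fernique inequality yields
\[
\E\max_{k\le l<2k}G_l\ge c\sqrt{(\log k)\,\E g_{2k}^2}.
\]
Since $\E g_k^2$ is nonincreasing, \eqref{eq:ginf} follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rho}]
Either of \eqref{eq:Np} and \eqref{eq:Ninf} implies $N<\infty$ almost surely. By Proposition~\ref{prop:mono}, the function $F=1-\Phi/(3N)$ is nondecreasing with values in $[0,1]$, and
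\begin{equation}\label{eq:F}
\|\sigma(t)\|_2^2\le N,\qquad\|\sigma(t)-\sigma(s)\|_2^2\le3N|F(t)-F(s)|.
\end{equation}

\emph{Part (i).} For $p=2$, condition \eqref{eq:Np} says that $\E N<\infty$. Lemma~\ref{lem:control} applies with $q=2$ and $v=\sqrt{3N}$.

Let $p>2$ and $B_b=\{k:2^b\le|k|<2^{b+1}\}$. Let $z$ be the restriction to $B_b$ of either $\sigma(t)$ or $\sigma(t)-\sigma(s)$. Put $\delta=1$ in the first case and $\delta=|F(t)-F(s)|$ in the second. Each $\sigma_k$ has constant sign, so \eqref{eq:size} and \eqref{eq:F} give
\[
\|z\|_2^2\le3N\delta,\qquad\|z\|_\infty\le\min\{1,(N2^{-b})^{1/2}\}.
\]
Consequently,
\begin{align*}
\|z\|_p&\le\|z\|_\infty^{1-2/p}\|z\|_2^{2/p}\le(N2^{-b})^{1/2-1/p}(3N\delta)^{1/p}&&\text{if }2^b\ge N,\\
\|z\|_p&\le|B_b|^{1/(2p)}\|z\|_{2p}\le(6\cdot2^bN\delta)^{1/(2p)}&&\text{if }2^b<N.
\end{align*}
Thus $\sigma|_{B_b}$ is $(p,2p)$-controlled by
\[
v_b=2N^{1/p}\,2^{-\kappa|b-\log_2N|},\qquad\kappa=\min\Big\{\frac1{2p},\frac12-\frac1p\Big\}>0 .
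\]
Put $u_j=2^{2j/p}\Prob(N\ge2^j)$. By Cauchy condensation, \eqref{eq:Np} means that $(u_j)\in\ell^{p/2}$. Splitting according to the events $\{2^j\le N<2^{j+1}\}$ gives
\[
\E v_b^2\le C\sum_{j\ge0}2^{-2\kappa|b-j|}u_j .
\]
Hence $(\E v_b^2)\in\ell^{p/2}$ by Young's convolution inequality. Moreover, $w=(\sum_bv_b^p)^{1/p}\le CN^{1/p}$, and $u_j\to0$ implies $t^2\Prob(w>t)\to0$. Proposition~\ref{prop:blocks} applies.

\emph{Part (ii).} We use Ossiander's theorem \cite{Ossiander}, \cite[Theorem~19.5]{Vaart}: a class $\mathcal F$ of measurable functions is Donsker if its $L^2$ bracketing numbers satisfy $\int_0^1\sqrt{\log\mathcal N_{[\,]}(\eta)}\,\dd\eta<\infty$. Take $\mathcal F=\{\sigma_k(\rho):k\ne0,\ \rho\in T\}$.

For $0<\eta<1$, let $N_\eta$ be the smallest number in $[1,\infty)$ with $\Prob(N>N_\eta)\le\eta^2$. The function $\rho\mapsto\E[\Phi(\rho);N\le N_\eta]$ is nonincreasing with values in $[0,3N_\eta]$. So $T$ splits into at most $4N_\eta\eta^{-2}$ intervals $J$ with $\E[\osc_J\Phi;N\le N_\eta]\le\eta^2$. By \eqref{eq:mono} and $\osc_J\sigma_k\le1$,
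\[
\E(\osc_J\sigma_k)^2\le\eta^2+\Prob(N>N_\eta)\le2\eta^2 .
\]
For $|k|\le N_\eta\eta^{-2}$ we use the brackets $[\inf_J\sigma_k,\sup_J\sigma_k]$. By \eqref{eq:size}, all remaining functions lie in the bracket
\[
\big[0,\ \eta\ind\{N\le N_\eta\}+\ind\{N>N_\eta\}\big]
\]
or in its negative. Hence $\mathcal N_{[\,]}(2\eta)\le10N_\eta^2\eta^{-4}$.

Finally, $N_\eta>e^{t^2}$ if and only if $\eta^2<\Prob(\log N>t^2)$. Fubini's theorem gives $\int_0^1\sqrt{\log N_\eta}\,\dd\eta=\mathcal J(N)$. The bracketing integral is therefore at most $C(1+\mathcal J(N))$.

\emph{Part (iii).} For $p<\infty$, take $K$ points at mutual distance $2$. On $T$ we have $A^\rho=\mathrm{Id}$, so $N=K$ and $\E\sigma_k(\rho)^2=\Prob(K\ge k)$ for $k\ge1$. The converse in Proposition~\ref{prop:blocks} shows that $\CLT_p$ fails.

For $p=\infty$, we embed in the Fiedler eigenvalue the tree-indexed Gaussian process that is classically used to show sharpness of entropy integrals. For $j\ge4$, put
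\[
E_j=\{2^j\le\log_2K<2^{j+1}\},\qquad\pi_j=\Prob(E_j),\qquad m_j=2^{2^{j-1}} .
\]
Subadditivity of the square root gives
\[
\mathcal J(K)\le C+C\sum_{j\ge4}2^{j/2}\sum_{i\ge j}\sqrt{\pi_i}\le C+C\sum_{i\ge4}2^{i/2}\sqrt{\pi_i},
\]
so the last series diverges. On $E_j$ we have $K\ge m_j^2\ge36m_j$. There we use the space of Example~\ref{ex:osc} with $m=m_j$ and with fair bits $\xi_l$, independent of each other and of $K$. Outside $\bigcup_jE_j$, all distances are $2$. In every case $N=K$.

Let $l_j(\rho)$ be the index $l$ with $\rho\in J_{m_j,l}$. These partitions of $(1,2]$ are nested. Given a value of $K$ in $E_j$, the variables $\sigma_2(s)$ and $\sigma_2(t)$ are independent whenever $l_j(s)\ne l_j(t)$, and each has variance at least $60^{-2}$. Therefore
\begin{equation}\label{eq:var}
\Var\big(\sigma_2(s)-\sigma_2(t)\big)\ge\frac2{60^2}\sum_{j\ge4}\pi_j\ind\{l_j(s)\ne l_j(t)\}.
\end{equation}
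Fix $i\ge4$, and let $T_i$ be the set of right endpoints of the intervals $J_{m_i,l}$. On $T_i$, the vector $Z_{n,2}$ converges in law to a centred Gaussian vector $G$ with the covariance of $\sigma_2$. With independent standard normal variables $\gamma_{j,l}$, set
\[
H(\rho)=\frac1{60}\sum_{j=4}^i\sqrt{\pi_j}\,\gamma_{j,l_j(\rho)} .
\]
By \eqref{eq:var} and the Sudakov--Fernique inequality, $\E\max_{T_i}G\ge\E\max_{T_i}H$.

To bound the latter, descend through the partitions, choosing at level $j$ the subinterval with the largest $\gamma_{j,l}$. There are at least $2^{2^{j-2}}$ candidates, and their variables are independent of the earlier choices. Thus
\[
\E\max_{T_i}G\ge c\sum_{j=4}^i2^{j/2}\sqrt{\pi_j}\longrightarrow\infty\qquad(i\to\infty).
\]
The Gaussian Poincar\'e inequality gives $\Var(\max_{T_i}G)\le\max_{T_i}\Var G\le1$. For every $x$, we conclude that
\[
\liminf_{n\to\infty}\Prob\Big(\sup_{\rho\in T}|Z_{n,2}(\rho)|>x\Big)\ge\sup_i\Prob\Big(\max_{T_i}G>x\Big)=1 .\qedhere
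\]
\end{proof}

\subsection{Confidence bands and two sample tests}

\subsubsection{Concentration inequality}

The finite sample bound in \cite[Section~5.3]{MM} depends on $K$ and on an unspecified constant. For the auxiliary graph, both can be removed, even in the stronger $\ell^2$ norm.

\begin{proposition}
Let $n\ge1$ and $t>0$. For a random discrete mm-space with $M\le\mathfrak m$,
\[
\Prob\Big(\sup_{\rho\in[0,\infty]}\|\widehat\lambda_n(\rho)-\E\lambda(\rho)\|_2>\frac{\mathfrak m^2(2+t)}{\sqrt n}\Big)\le e^{-2t^2}.
\]
Under \eqref{eq:Ninf}, with a universal constant $C$,
\[
\Prob\Big(\|\widehat\sigma_n-\E\sigma\|_{T,\infty}>\frac{C(1+\mathcal J(N))+t}{\sqrt n}\Big)\le e^{-2t^2}.
\]
\end{proposition}

\begin{proof}
For $Y=\lambda$, Lemma~\ref{lem:levy} with $\psi(x)=x^2$ and Lemma~\ref{lem:graph} give
\[
\E\|Z_n\|_{T,2}^2\le8\sum_k\E\lambda_k(\infty)^2\le4\mathfrak m^4 .
\]
Two spectra have nonnegative entries and squared norms at most $\mathfrak m^4/2$, so their distance is at most $\mathfrak m^2$. Changing one observation therefore changes $\|Z_n\|_{T,2}$ by at most $\mathfrak m^2/\sqrt n$. McDiarmid's inequality gives the first bound.

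For $Y=\sigma$, the expectation $\E\|Z_n\|_{T,\infty}$ is at most a universal multiple of the bracketing integral \cite[Corollary~19.35]{Vaart}, which was bounded above. Changing one observation changes the norm by at most $1/\sqrt n$, and we conclude in the same way.
\end{proof}

Consider two samples of discrete spaces, of sizes $n$ and $m$ and with masses at most $\mathfrak m$. The test that rejects equality of the mean spectra when
\[
\sup_\rho\|\widehat\lambda_n(\rho)-\widehat\lambda'_m(\rho)\|_2>\mathfrak m^2\big(n^{-1/2}+m^{-1/2}\big)\Big(2+\sqrt{\tfrac12\log(2/\alpha)}\Big)
\]
has level at most $\alpha$, whatever the numbers of points of the spaces.

\subsubsection{Bootstrap}

Let $\widehat Y_n^\star$ be the mean of $n$ draws with replacement from $Y_1,\dots,Y_n$.

\begin{proposition}
Whenever Theorem~\ref{thm:graph} or Theorem~\ref{thm:rho} gives $\CLT_p$, the conditional law of $\sqrt n(\widehat Y_n^\star-\widehat Y_n)$ converges to the same Gaussian limit, in the bounded Lipschitz metric and in outer probability.
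\end{proposition}

\begin{proof}
Consider the functions $\langle a,Y(\rho)\rangle$, where $\rho\in T$ and $a$ is finitely supported with dual norm at most one. This class has the finite envelope $\|Y\|_{T,p}$, and $\CLT_p$ says that it is Donsker. By the theorem of Gin\'e and Zinn \cite{GZ}, \cite[Theorem~3.6.1]{VW}, the bootstrap is consistent in the stated sense for every such class. The same theorem is used for fixed $K$ in \cite{MM}.
\end{proof}

\subsection{Examples}

\begin{example}[Euclidean shapes]
Let $\mu$ be a random finite measure on $\mathbb R^m$ whose support $X$ is compact with random diameter $D$. Point clouds, surfaces, fractals and mixtures of these are allowed. For $T=[r,\infty]$ with $r>0$, a volume comparison gives $N\le(1+4D/r)^m$. So $\sigma$ satisfies $\CLT_2$ if $\E D^m<\infty$. It satisfies $\CLT_\infty$ as soon as $\E\log^{1+\delta}(2+D)<\infty$ for some $\delta>0$.
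\end{example}

\begin{example}[Small scales]
For general compact spaces, the restriction to scales $\rho\ge r>0$ cannot be dropped. Let $r_j$ be independent and uniform on $\{4^{-j},2\cdot4^{-j}\}$. On $X=\{1,2,\dots,\infty\}$, put $d(i,j)=r_{\min(i,j)}$ for $i\ne j$, and $\mu(\{j\})=2^{-j}$. This space is compact and ultrametric, and $A^\rho$ is a projection of rank $1+\#\{j:r_j\ge\rho\}$. The variables $\sigma_{j+1}(2\cdot4^{-j})$, $j\ge1$, are therefore independent fair bits. On $T=(0,1]$, it follows that $\|\widehat\sigma_n-\E\sigma\|_{T,\infty}\ge1/2$ almost surely for every $n$.
\end{example}

\end{document}
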